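# Locally Private $k$-Means with Near-Optimal Multiplicative Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Euclidean $k$-means in the *local model* of differential privacy. Kaplan and Stemmer gave the first protocol with constant multiplicative error. Later works turned any non-private $w$-approximation into a one-round protocol with multiplicative error $(1+\alpha)w$ and additive error roughly $k^{O(\log(1/\alpha)/\alpha^2)}\sqrt{nd}$.

We reduce the exponent of $k$ to $O(1/\alpha)$ for every fixed $w>1$. Unless $\mathrm{P}=\mathrm{NP}$, this covers every polynomial-time approximation algorithm. For $w=1$ our exponent is $O(1/\alpha^2)$, and we show that every one-round protocol needs exponent $\alpha^{-2+o(1)}$. We also show that, with any number of rounds, multiplicative error $1+\alpha$ costs a factor $2^{\Omega(1/\sqrt\alpha)}$ in the additive error.

## 1 Introduction

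The input to the Euclidean $k$-means problem is a database $S=(x_1,\ldots,x_n)$ of points, which we take from the unit ball $\mathcal B\subseteq\mathbb R^d$. The task is to find a set $C$ of $k$ centers for which

$$\operatorname{cost}_S(C)=\sum_{i=1}^n\min_{c\in C}\|x_i-c\|^2$$

is close to its minimum, $\mathrm{OPT}_S$. In the local model of differential privacy (LDP), each point belongs to a different user, and an untrusted server sees only randomized messages.

**Definition 1.1** ([10, 16]). *A protocol is $\varepsilon$-LDP if, for every user and every transcript, changing the user's point changes the likelihood of her messages in that transcript by a factor of at most $e^\varepsilon$. In a* one-round *protocol, each user sends one message, which depends only on her point, her own coins, and a public random string.*

We call $C$ a *$(\gamma,\eta)$-approximation* if $\operatorname{cost}_S(C)\le\gamma\cdot\mathrm{OPT}_S+\eta$. The main local-model theorem of Kaplan and Stemmer [15, Theorem 4.8] gives an unspecified constant $\gamma$ with $\eta=\tilde O(n^{0.67}d^{1/3}k^2)$. It is now known that $\gamma$ can be brought within a factor $1+\alpha$ of the ratio $w$ of any non-private algorithm [2, 3, 9]. The price is a factor $k^{O(\log(1/\alpha)/\alpha^2)}$ in the additive error, and Chang et al. [2] asked for that error to be tightened.

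We give a one-round protocol (Theorem 3.7) with multiplicative error $(1+\alpha)w$ in which this factor is $k^{O(\kappa)}$, where

$$\kappa=\frac{1}{\alpha\,(\alpha+1-1/w)}.\tag{1}$$

Approximating $k$-means within $1.0013$ is NP-hard [17], and the best ratio known in polynomial time is about $3.694$ [1]. So for efficient protocols $\kappa=O(1/\alpha)$, a quadratic improvement in the exponent. Table 1 compares the bounds.

One can also fix the additive error and ask for the best ratio. For $k\le n^{c}$, with $c$ a small constant, we obtain $\eta=O(n^{0.51}\sqrt d/\varepsilon)$ and $\gamma=w\cdot(1+O(\log k/\log n))$, in one round and polynomial time.

| Reference | Rounds | Multiplicative Error | Additive Error |
|---|---|---|---|
| Nissim and Stemmer (2018) [20] | $O(k\log n)$ | $O(k)$ | $n^{0.67}d^{1/3}\sqrt k$ |
| Kaplan and Stemmer (2018) [15] | $O(1)$ | $O(1)$ | $n^{0.67}d^{1/3}k^2$ |
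| Stemmer (2020) [23] | $O(1)$ | $O(1)$ | $n^{0.51}k\max\{\sqrt d,\sqrt k\}$ |
| Chaturvedi et al. (2022) [3] | 4 | $O(c^2)$ | $k^{1+O(1/c^2)}\sqrt{nd}$ |
| Chang et al. (2021) [2]; also [3, 9] | 1 | $(1+\alpha)w$ | $k^{O(\log(1/\alpha)/\alpha^2)}\sqrt{nd}$ |
| **This work, fixed $w>1$** | **1** | $(1+\alpha)w$ | $k^{O(1/\alpha)}\sqrt{nd}$ |
| **This work, fixed $w>1$** | **2** | $(1+\alpha)w$ | $(k^{O(1/\alpha)}+k\sqrt d)\sqrt n$ |
| **This work, $w=1$** | **1** | $1+\alpha$ | $k^{O(1/\alpha^2)}\sqrt{nd}$ |
| **This work, lower bound** | **1** | $1+\alpha$ | $k^{\alpha^{-2+o(1)}}\sqrt{nd}$ |
| **This work, lower bound, $k=2$** | **any** | $1+\alpha$ | $2^{\Omega(1/\sqrt\alpha)}\sqrt{nd}$ |

**Table 1**: Locally private $k$-means. We omit the privacy and confidence parameters, and factors that are polylogarithmic for fixed $\alpha$. The lower bounds hold in the parameter ranges of Theorems 4.4 and 5.1.

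### 1.1 The limits of locally private $k$-means

Theorems 3.7 and 4.4 show that the optimal exponent of $k$ for multiplicative error $1+\alpha$ in one round is $\alpha^{-2+o(1)}$. The lower bound allows the server unlimited time. Hence any one-round reduction that substantially improves on the previous exponent has to make use of the fact that $w>1$.

Two gaps remain. For interactive protocols, our lower bound is exponential in $1/\sqrt\alpha$ and does not match our upper bound. For fixed $w>1$, we do not show that the exponent $O(1/\alpha)$ is optimal. Such a bound would have to be computational, since an unbounded server can reach ratio $w$ with an exponent independent of $\alpha$.

### 1.2 On earlier locally private $k$-means algorithms

The first protocols [20, 15, 23] found candidate centers by locality sensitive hashing, at the cost of a large multiplicative error. In the centralized model, Ghazi et al. [13] obtained ratio $(1+\alpha)w$ by a different route. They project the data to $O(\log k/\alpha^2)$ dimensions, which preserves the cost of every $k$-clustering [18]. They then cluster a fine private summary of the projected points, and lift the $k$ clusters back to $\mathbb R^d$.

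Chang et al. [2] and Chaturvedi et al. [3] implemented this plan in one round of LDP, using hierarchical partitions and private vector sums. Dupré la Tour et al. [9] gave a unified treatment for several privacy models. In all of these works, the exponent of $k$ comes from the size of a net in the projected space.

### 1.3 Our techniques

We use the same tools as [2, 3]: random projections, hierarchical partitions, and private vector sums. However, we lift every cell of the partition to its centroid in $\mathbb R^d$ *before* clustering.

The cost of a clustering that keeps cells intact is the variance inside the cells plus the cost of the weighted centroids. Summaries with such a fixed offset are standard [12, 4]. Our observation is that the non-private algorithm loses its factor $w$ only on the second term. A partition with variance $V$ therefore *saves* $(w-1)V$, and this saving can pay for assigning points to the wrong centers.

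To bound the assignment error, we refine each cell with a fresh $m$-dimensional projection of the displacement from its centroid. (Encoding residuals is familiar from vector quantization [14].) The error is then about $\sqrt{\mathrm{OPT}_S\cdot V\log k/m}$. If the refinement leaves the variance at about $V$, the net loss is

$$w\sqrt{\mathrm{OPT}_S\cdot V\cdot\frac{\log k}{m}}-(w-1)V\;\le\;\frac{w^2}{4(w-1)}\cdot\frac{\log k}{m}\cdot\mathrm{OPT}_S,$$

and so $m=O(\log k/\alpha)$ suffices. If the variance drops sharply, we refine again, now with a smaller error. We show that one of $O(\log\log(1/\alpha))$ successive refinements is good. All cells are intersections of grid cubes, so the users can report on them in advance.

#### 1.3.1 The lower bounds

For one round, we encode a DNF formula of constant width on $m$ variables as a set of centers. The squared distance from a point to these centers reveals the value of the formula with a gap of $\alpha\approx1/\sqrt m$. Sherstov [22] constructed such formulas with approximate degree $m^{1-o(1)}$, and his pattern matrix method [21] hides their value from a one-round protocol. Moment matching and matrix norms were used for non-interactive LDP lower bounds in [5, 11].

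For many rounds, we plant an oscillation in a hidden direction of a Gaussian, in the spirit of [6]. We then use the product structure of transcripts, as in [8].

## 2 Preliminaries

We write $\operatorname{dist}(x,C)=\min_{c\in C}\|x-c\|$, and $\log$ for the binary logarithm. Throughout, $k\ge2$, $n\ge4$, and $\alpha,\varepsilon,\beta\in(0,1]$. Running times count arithmetic operations.

Let $\mathcal P$ be a finite partition of $\mathcal B$ into *cells*. For $P\in\mathcal P$, let $n_P$ be the number of input points in $P$, and let $\mu_P$ be their mean (or $0$ if there are none). Define

$$\operatorname{Var}(\mathcal P)=\sum_{P}\sum_{x\in S\cap P}\|x-\mu_P\|^2,\qquad \operatorname{cost}_{\mathcal P}(C)=\sum_P\min_{c\in C}\sum_{x\in S\cap P}\|x-c\|^2.$$

For every $c\in\mathbb R^d$,

$$\sum_{x\in S\cap P}\|x-c\|^2=\sum_{x\in S\cap P}\|x-\mu_P\|^2+n_P\|\mu_P-c\|^2.\tag{2}$$

It follows that refining a partition does not increase its variance, and that

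$$\operatorname{cost}_S(C)\le\operatorname{cost}_{\mathcal P}(C)=\operatorname{Var}(\mathcal P)+\sum_Pn_P\operatorname{dist}^2(\mu_P,C).\tag{3}$$

### 2.1 Vector sums with local differential privacy

Our protocol accesses the data only through the following tool. Appendix A recalls its proof.

**Theorem 2.1** (Algorithm `Sums` [7, 2]). *Suppose that user $i$ holds $x_i\in\mathcal B$ and a key $y_i$ from a finite set $Y$. There is a one-round $\varepsilon$-LDP protocol after which the server can estimate, for any $y\in Y$, the count $|\{i:y_i=y\}|$ and the vector $\sum_{i:y_i=y}x_i$. With probability at least $1-\beta$, all of these estimates have Euclidean error*

$$O\left(\frac1\varepsilon\sqrt{nd\log(2|Y|/\beta)}\right).$$

*Each estimate takes time $\operatorname{poly}(n,d,\log|Y|)$.*

### 2.2 Random projections

For $y\in\mathbb R^m$ we write $\|y\|_{\rm av}=\|y\|/\sqrt m$. *All distances in $\mathbb R^m$ are measured in this norm.* Let $G\in\{\pm1\}^{m\times d}$ be uniformly random, so that $\mathbb E\|Ga\|_{\rm av}^2=\|a\|^2$.

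**Fact 2.2.** *Let $m\ge\ln k$. For every family of at most $k^2$ pairs $(a,v)$ of unit vectors,*

$$\mathbb E\max_{(a,v)}\left(\tfrac1m\langle Ga,Gv\rangle-\langle a,v\rangle\right)^2=O\left(\frac{\ln k}{m}\right).$$

*In particular, $\mathbb E\max_v\|Gv\|_{\rm av}^4=O(1)$ for every family of at most $k^2$ unit vectors.*

Indeed, each difference is an average of $m$ independent centered sub-exponential variables. By Bernstein's inequality [24, Section 2.8], it exceeds $t$ in absolute value with probability at most $2e^{-\Omega(m\min\{t,t^2\})}$. The fact follows by taking a union bound and integrating over $t$.

### 2.3 Randomly shifted grids

Assume that $d\le n$. Let $L=\lceil2\log n\rceil$ and $s_\ell=n2^{-\ell}$ for $0\le\ell\le L$, so that $s_L\le1/n$.

**Definition 2.3.** *A* random grid *of dimension $m$ is a map $\pi(x)=Gx+u$, where $G$ is as above and $u$ is independent and uniform in $[0,n)^m$. The* cubes of level $\ell$ *are the half-open cubes of side $s_\ell$ that tile $[-n,2n)^m$.*

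The map $\pi$ sends $\mathcal B$ into $[-n,2n)^m$. There are $3^m$ cubes of level $0$. A cube of level $\ell$ has diameter $s_\ell$, and if $\ell<L$ it *splits* into $2^m$ cubes of level $\ell+1$.

**Claim 2.4.** *At most $16^m$ cubes of level $\ell$ are within distance $s_\ell$ of any given point.*

*Proof.* Let $a\in\mathbb Z^m$ be the offset of such a cube from the cube containing the point. Then $\sum_i\max\{|a_i|-1,0\}^2\le m$, so $\|a\|_1\le2m$ by Cauchy–Schwarz. There are at most $2^m\binom{3m}{m}\le16^m$ such vectors. □

## 3 Private $k$-means – a one-round protocol

We may assume that $d\le n$. Otherwise the claimed additive error exceeds $n$, and a center at the origin suffices.

For the analysis, fix an optimal solution $C^*\subseteq\mathcal B$, and let $c^*(x)$ be the center of $C^*$ nearest to $x$. Let $\mathcal V$ be the set of unit vectors $(c-c')/\|c-c'\|$ for distinct $c,c'\in C^*$, and define the seminorm

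$$\|a\|_*=\max_{v\in\mathcal V}|\langle a,v\rangle|.$$

Below, $A$ denotes a sufficiently large absolute constant.

### 3.1 A coarse partition

We first construct a partition whose variance is $O(\mathrm{OPT}_S)$, up to noise. The procedure is a simplified form of the tree construction in [2].

---

**Algorithm `Coarse-Partition`**

**Input:** A random grid $\pi$ of dimension $m_0=\lceil A\ln k\rceil$, and access to estimates of $|\{i:\pi(x_i)\in Q\}|$ for all cubes $Q$.

1. Let $K=k\cdot16^{m_0}$. Make all cubes of level $0$ active.
2. For $\ell=0,\ldots,L-1$: split the $K$ active cubes of level $\ell$ with the largest estimates (or all of them, if there are fewer), and make their children active.
3. Call an active cube that was not split a *leaf*. Output the cells $\mathcal B\cap\pi^{-1}(Q)$ over all leaves $Q$.

---

**Lemma 3.1.** *The output $\mathcal P_0$ has at most $(L+1)k\cdot32^{m_0}$ cells. There is an event of probability at least $0.8$, determined by $\pi$, on which the following holds. If all estimates have error at most $\Delta$, where $\Delta\ge1$, then*

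$$\operatorname{Var}(\mathcal P_0)\le643\cdot\mathrm{OPT}_S+36KL\Delta.$$

*Proof.* At most $3^{m_0}+LK2^{m_0}$ cubes are ever active, which gives the first assertion.

Let $r(x)=\|G(x-c^*(x))\|_{\rm av}$. The event is that $\sum_{x\in S}r(x)^2\le10\,\mathrm{OPT}_S$ and that $\|Gv\|_{\rm av}\ge\frac12$ for all $v\in\mathcal V$. By Markov's inequality and Fact 2.2, each part fails with probability at most $0.1$.

Fix $\ell<L$. Call a cube of level $\ell$ *near* if it is within distance $s_\ell$ of $\pi(C^*)$, and *far* otherwise. There are at most $K$ near cubes by Claim 2.4, and every input point in a far cube has $r(x)>s_\ell$.

If there is a leaf at level $\ell$, then exactly $K$ cubes of that level were split. So we can match the near leaves to distinct far cubes that were split. Each near leaf contains at most $2\Delta$ more points than its partner. Hence the leaves of level $\ell$ contain at most

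$$|\{x\in S:r(x)>s_\ell\}|+2K\Delta$$

points in total. Let $s(x)$ be the side of the leaf containing $\pi(x)$. Summing over the levels gives

$$\sum_{x\in S}\min\{1,s(x)^2\}\le\frac43\sum_{x\in S}r(x)^2+2KL\Delta+1,\tag{4}$$

where the last term accounts for level $L$.

Assign each leaf to the center $c\in C^*$ whose image is closest to it. For a point $x$ in that leaf, $\|\pi(c)-\pi(x)\|_{\rm av}\le r(x)+s(x)$. Thus $\|G(c-c^*(x))\|_{\rm av}\le2r(x)+s(x)$, and so $\|c-c^*(x)\|\le4r(x)+2s(x)$. Since also $\|x-c\|\le2$, we get

$$\|x-c\|^2\le3\|x-c^*(x)\|^2+48\,r(x)^2+12\min\{1,s(x)^2\}.$$

By (2), the sum of the left side over $S$ is at least $\operatorname{Var}(\mathcal P_0)$. By (4), the sum of the right side is at most $3\,\mathrm{OPT}_S+64\sum_xr(x)^2+24KL\Delta+12$. □

### 3.2 Refining a partition

---

**Algorithm `Refine`**

**Input:** A partition $\mathcal P$, a reference point $b_P\in\mathcal B$ for each cell, and a random grid $\pi$ of dimension $m$.

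1. For each $P\in\mathcal P$: start from the cubes of level $0$, and recursively split every cube of level $\ell<L$ that is within distance $s_\ell$ of $\pi(b_P)$. The unsplit cubes are the *leaves of $P$*.
2. Output the cells $P\cap\pi^{-1}(Q)$, over all $P\in\mathcal P$ and all leaves $Q$ of $P$.

---

The new cells may still have a large diameter. However, to choose a good center for a point, it is enough to locate the point in the seminorm $\|\cdot\|_*$.

**Claim 3.2.** *For all $x,y\in\mathbb R^d$ we have $\|x-c^*(y)\|\le\|x-c^*(x)\|+2\|y-x\|_*$.*

*Proof.* Let $c=c^*(x)$ and $c'=c^*(y)$. We may assume that $c\ne c'$. Then

$$\begin{aligned}\|x-c'\|^2-\|x-c\|^2&=\|y-c'\|^2-\|y-c\|^2+2\langle y-x,c'-c\rangle\\&\le2\|y-x\|_*\,\|c'-c\|\\&\le2\|y-x\|_*\left(\|x-c'\|+\|x-c\|\right).\end{aligned}$$

Divide by the last factor. □

**Lemma 3.3.** *There is an absolute constant $A_1$ such that the following holds. Fix $\mathcal P$ and its reference points, and let $V=\sum_P\sum_{x\in S\cap P}\|x-b_P\|^2$. For $m\ge\ln k$, the output $\mathcal P'$ of `Refine` has at most $(L+1)32^m|\mathcal P|$ cells. Moreover, there is a random variable $\rho\ge0$, determined by $\pi$, with*

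$$\operatorname{cost}_{\mathcal P'}(C^*)\le\left(\sqrt{\mathrm{OPT}_S}+\rho\right)^2\qquad\text{and}\qquad\mathbb E\rho^2\le A_1\frac{\ln k}{m}(V+1).$$

*Proof.* By Claim 2.4, each cell has at most $3^m+L\cdot16^m2^m$ leaves.

For a leaf $Q$ of $P$ with midpoint $z_Q$, define

$$y_{P,Q}=b_P+\tfrac1mG^\top\left(z_Q-\pi(b_P)\right).$$

Assign the whole cell $P\cap\pi^{-1}(Q)$ to the center $c^*(y_{P,Q})$, and write $y(x)=y_{P,Q}$ for the points $x$ in this cell. By Claim 3.2 and the triangle inequality in $\mathbb R^n$, the cost bound holds with

$$\rho^2=4\sum_{x\in S}\|y(x)-x\|_*^2.$$

Fix $x\in S\cap P$ and let $a=x-b_P$. Let $e_\ell$ be the vector from $\pi(x)$ to the midpoint of its cube of level $\ell$. If the leaf containing $\pi(x)$ has level $\ell(x)$, then

$$y(x)-x=\left(\tfrac1mG^\top G-I\right)a+\tfrac1mG^\top e_{\ell(x)}.\tag{5}$$

By Fact 2.2, the first term has expected squared seminorm $O(\frac{\ln k}{m})\|a\|^2$.

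For the second term, condition on $G$. A leaf either has level $L$ or is farther from $\pi(b_P)$ than its own side. So $\ell(x)$ belongs to the set

$$\mathcal L=\left\{\ell:s_\ell\le\max\{\|Ga\|_{\rm av},s_L\}\right\},$$

which does not depend on the shift $u$. For each fixed $\ell$, the coordinates of $e_\ell$ are independent and uniform in $[-s_\ell/2,s_\ell/2]$. By Hoeffding's lemma, $\frac1m\langle e_\ell,Gv\rangle$ is sub-Gaussian with variance proxy $s_\ell^2\|Gv\|_{\rm av}^2/(4m)$. Since $|\mathcal V|\le k^2$ and the sides decrease geometrically,

$$\mathbb E_u\left\|\tfrac1mG^\top e_{\ell(x)}\right\|_*^2\le\sum_{\ell\in\mathcal L}\mathbb E_u\left\|\tfrac1mG^\top e_\ell\right\|_*^2\le O\left(\frac{\ln k}{m}\right)\left(\|Ga\|_{\rm av}^2+s_L^2\right)\max_{v\in\mathcal V}\|Gv\|_{\rm av}^2.$$

By Cauchy–Schwarz and the fourth-moment bound in Fact 2.2, the expectation of this over $G$ is $O(\frac{\ln k}{m})(\|a\|^2+n^{-2})$. Summing over $x$ completes the proof. □

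### 3.3 Paying for assignment errors with variance

We can now describe the protocol. Let $\kappa$ be as in (1), let $m_0$ be as in `Coarse-Partition`, and set

$$J=\left\lceil\log\log\tfrac{644}{\alpha}\right\rceil,\qquad m_j=\left\lceil2^{j-J}A\kappa\ln k\right\rceil\ \ (1\le j\le J),\qquad R=\left\lceil\log\tfrac2\beta\right\rceil,\qquad T=2R(L+1)^{J+1}.$$

Since $\kappa\ge1/(2\alpha)$, we have $2^J=O(\sqrt\kappa)$. Thus $m_j\ge\ln k$ for all $j$, and $\bar m=m_0+\cdots+m_J=O(\kappa\ln k)$.

---

**Algorithm `Centroid-`$k$`-Means`**

**Setting:** User $i$ holds $x_i\in\mathcal B$.

**Tool used:** A non-private $w$-approximation algorithm $\mathcal A$ for $k$-means.

1. Perform $R$ independent repetitions of the following, in parallel.

   (a) Use public randomness to draw independent random grids $\pi_0,\ldots,\pi_J$ of dimensions $m_0,\ldots,m_J$.

   (b) For every $0\le j\le J$ and every $(\ell_0,\ldots,\ell_j)\in\{0,\ldots,L\}^{j+1}$, run `Sums` with privacy parameter $\varepsilon/T$. The key of user $i$ is $(Q_0,\ldots,Q_j)$, where $Q_t$ is the cube of level $\ell_t$ containing $\pi_t(x_i)$.

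   % The users take no further part. Every cell built below corresponds to one key of one execution of `Sums`.

   (c) For $j=0,\ldots,J$:

   - If $j=0$, let $\mathcal P_0$ be the output of `Coarse-Partition` with $\pi_0$. Otherwise, let $\mathcal P_j$ be the output of `Refine` on $\mathcal P_{j-1}$, its reference points, and $\pi_j$.
   - For $P\in\mathcal P_j$, obtain the estimated count $\hat n_P$ and sum $\hat s_P$. Let $\omega_P$ be the integer in $\{1,\ldots,n\}$ nearest to $\hat n_P$. Let the reference point $b_P$ be the projection of $\hat s_P/\omega_P$ onto $\mathcal B$.
   - Run $\mathcal A$ on the points $b_P$ with multiplicities $\omega_P$. Let $C_j$ be its centers, projected onto $\mathcal B$.
   - Give $C_j$ the score $\sum_{P\in\mathcal P_j}\omega_P\left(\operatorname{dist}^2(b_P,C_j)-\|b_P\|^2\right)$.

2. Output the set of centers with the lowest score, over all repetitions and all $j$.

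---

There are at most $T$ executions of `Sums`, each with at most $(3\cdot2^L)^{\bar m}$ keys. Table 2 lists the notation for the analysis.

| | |
|---|---|
| $M=k(L+1)^{J+1}32^{\bar m}$ | A bound on the number of cells of every $\mathcal P_j$. |
| $\Delta=O\big(\frac T\varepsilon\sqrt{nd(L\bar m+\log(T/\beta))}\big)$ | The error of `Sums` with failure probability $\beta/(2T)$. We take $\Delta\ge1$. |
| $\eta_0=40M\Delta$ | The basic additive error. |
| $U=\mathrm{OPT}_S+\eta_0$ | The scale of the instance. |
| $v_j=(\operatorname{Var}(\mathcal P_j)+\eta_0)/U$ | The normalized variance of $\mathcal P_j$. |
| $V_{j-1},\ \rho_j$ | The quantities $V,\rho$ of Lemma 3.3 for the call that builds $\mathcal P_j$. |
| $\lambda=1-1/w$ | The weight of the saving. Note that $\kappa=1/(\alpha(\alpha+\lambda))$. |

**Table 2**: Notation for algorithm `Centroid-`$k$`-Means`.

Call a repetition *good* if the event of Lemma 3.1 holds and, for all $1\le j\le J$,

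$$\rho_j^2\le10\cdot2^{J-j}A_1\frac{\ln k}{m_j}(V_{j-1}+1).\tag{6}$$

> **Event $E$:** All estimates in all executions of `Sums` have error at most $\Delta$, and at least one repetition is good.

**Claim 3.4.** *Event $E$ has probability at least $1-\beta$.*

*Proof.* The first part fails with probability at most $\beta/2$.

The partition $\mathcal P_{j-1}$ and its reference points depend only on $\pi_0,\ldots,\pi_{j-1}$ and on executions of `Sums` that do not involve $\pi_j$. They are therefore independent of $\pi_j$. By Lemma 3.3 and Markov's inequality, (6) fails with probability at most $2^{j-J}/10$. So a repetition is good with probability at least $1-0.2-0.2$, and all $R$ repetitions fail with probability at most $\beta/2$. □

**Lemma 3.5.** *If $E$ occurs, then in every repetition and for every $j$:*

1. *$\sum_{P\in\mathcal P_j}\sum_{x\in S\cap P}\|x-b_P\|^2\le\operatorname{Var}(\mathcal P_j)+20|\mathcal P_j|\Delta$.*
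2. *The score of $C_j$ is within $\eta_0$ of $\operatorname{cost}_{\mathcal P_j}(C_j)-\sum_{x\in S}\|x\|^2$.*
3. *$\operatorname{cost}_{\mathcal P_j}(C_j)\le w\cdot\operatorname{cost}_{\mathcal P_j}(C^*)-(w-1)\operatorname{Var}(\mathcal P_j)+w\eta_0$.*

*Proof.* For each cell, $|\omega_P-n_P|\le2\Delta$. Projecting onto $\mathcal B$ does not increase the distance to $\mu_P$, so $\omega_P\|b_P-\mu_P\|\le\|\hat s_P-\omega_P\mu_P\|\le3\Delta$. Hence, for every $c\in\mathcal B$,

$$\left|\omega_P\|b_P-c\|^2-n_P\|\mu_P-c\|^2\right|\le4\omega_P\|b_P-\mu_P\|+4|\omega_P-n_P|\le20\Delta.\tag{7}$$

Item 1 follows from (2) and (7) with $c=b_P$.

By (2) with $c=0$, we have $\operatorname{Var}(\mathcal P_j)=\sum_x\|x\|^2-\sum_Pn_P\|\mu_P\|^2$. Item 2 now follows from (3), applying (7) to the centers of $C_j$ and to $c=0$.

For item 3, note that projecting the centers onto $\mathcal B$ does not increase their cost on the points $b_P$. By (7) and the guarantee of $\mathcal A$,

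$$\begin{aligned}\sum_Pn_P\operatorname{dist}^2(\mu_P,C_j)&\le w\sum_P\omega_P\operatorname{dist}^2(b_P,C^*)+20M\Delta\\&\le w\sum_Pn_P\operatorname{dist}^2(\mu_P,C^*)+w\eta_0.\end{aligned}$$

Now use (3) on both sides. □

The next lemma is the main step. It finds a partition whose assignment error is covered by the saving in item 3, up to an $\alpha$ fraction of the scale $U$.

**Lemma 3.6.** *If $E$ occurs, then in every good repetition there is an index $1\le j\le J$ with*

$$\operatorname{cost}_{\mathcal P_j}(C^*)\le\mathrm{OPT}_S+(\alpha+\lambda v_j)U.$$

*Proof.* Let $A_0=643$. By Lemma 3.1 we have $v_0\le A_0$. The partitions are nested, so $v_j\le A_0$ for all $j$. By Lemma 3.5(1), $V_{j-1}+1\le v_{j-1}U$. Therefore (6) gives

$$\rho_j\le2^{J-j}\theta\sqrt{v_{j-1}U},\qquad\text{where }\theta=\sqrt{\frac{10A_1}{A\kappa}}.$$

Since $2^J=O(\sqrt\kappa)$, taking $A$ large enough ensures that

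$$2^J\theta\sqrt{A_0}\le1\qquad\text{and}\qquad3\theta\sqrt{A_0\kappa}\le\tfrac18.\tag{8}$$

The first inequality implies $\rho_j\le\sqrt U$. So Lemma 3.3 yields

$$\operatorname{cost}_{\mathcal P_j}(C^*)-\mathrm{OPT}_S\le3\rho_j\sqrt U\le3\cdot2^{J-j}\theta\sqrt{v_{j-1}}\cdot U.\tag{9}$$

Define $a_j=1+\lambda v_j/\alpha\ge1$. Then

$$(\lambda+\alpha)v_j\le\alpha(a_j-1)+\alpha A_0\le A_0\alpha a_j,$$

that is, $v_j\le A_0\kappa\alpha^2a_j$.

Suppose that the conclusion fails for every $1\le j\le J$. Then the left side of (9) exceeds $\alpha a_jU$, and the second inequality in (8) gives

$$a_j<3\cdot2^{J-j}\theta\sqrt{A_0\kappa\,a_{j-1}}\le2^{J-j-3}\sqrt{a_{j-1}}.$$

We have $\log a_0\le\log(644/\alpha)\le2^J$. Taking logarithms and unrolling the recurrence,

$$\log a_J<\sum_{i=0}^{J-1}\frac{i-3}{2^i}+\frac{\log a_0}{2^J}\le2-3+1=0.$$

This contradicts $a_J\ge1$. □

**Theorem 3.7.** *Let $\mathcal A$ be a $w$-approximation algorithm for $k$-means, where $w\ge1$, and let $\kappa$ be as in (1). Algorithm `Centroid-`$k$`-Means` is a one-round $\varepsilon$-LDP protocol. With probability at least $1-\beta$, it returns a $((1+\alpha)w,\eta)$-approximation, where*

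$$\eta=\frac w\varepsilon\cdot k^{O(\kappa)}\sqrt{nd}\cdot(\log n)^{O(\log\log(4/\alpha))}\cdot\log^{3/2}\frac2\beta.$$

*The hidden constants are absolute. For fixed $\alpha$, the protocol runs in polynomial time if $\mathcal A$ does.*

*Proof.* Each user takes part in at most $T$ executions of `Sums`, each with parameter $\varepsilon/T$. All of them are determined by the public randomness. So the protocol has one round and is $\varepsilon$-LDP. Apart from $R(J+1)$ calls to $\mathcal A$ on at most $nM$ points, it takes time $\operatorname{poly}(n,d,M,T)$.

Assume that $E$ occurs, and let $j$ be given by Lemma 3.6. Since $w\lambda v_jU=(w-1)(\operatorname{Var}(\mathcal P_j)+\eta_0)$, the variance cancels in Lemma 3.5(3):

$$\operatorname{cost}_{\mathcal P_j}(C_j)\le w\,\mathrm{OPT}_S+w\alpha U+(2w-1)\eta_0\le(1+\alpha)w\,\mathrm{OPT}_S+3w\eta_0.$$

By Lemma 3.5(2) and (3), the cost of the output on $S$ exceeds this bound by at most $2\eta_0$. So we may take $\eta=5w\eta_0=200wM\Delta$. Substituting $\bar m=O(\kappa\ln k)$ and $J=O(\log\log(4/\alpha))$ gives the stated bound. □

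**Remark 3.8.** The power of $\log n$ in Theorem 3.7 grows slowly with $1/\alpha$. If only the exponent $O(1/\alpha^2)$ is needed, one can take $J=1$ and $\kappa=1/\alpha^2$. Then (8) and (9) directly bound the assignment error by $\alpha U$, and the power of $\log n$ is an absolute constant.

A second round separates the dimension from the large power of $k$, by the usual lifting step [13].

**Corollary 3.9.** *For fixed $\alpha$ and $w$, there is a two-round $\varepsilon$-LDP protocol with multiplicative error $(1+\alpha)w$ and additive error $\tilde O\big((k^{O(\kappa)}+k\sqrt d)\sqrt n/\varepsilon\big)$.*

*Proof.* Let $\alpha'=\alpha/6$. Draw a public Johnson–Lindenstrauss map $\Phi$ into $O(\log(n/\beta)/\alpha^2)$ dimensions. With probability at least $1-\beta/3$, it preserves all squared distances in $S\cup\{0\}$ up to $1\pm\alpha'$. The variance of a cell is a positive combination of squared pairwise distances, so $\Phi$ also preserves the variance of every partition of $S$.

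In the first round, apply Theorem 3.7 with $\alpha'$, $\varepsilon/2$ and $\beta/3$ to the points $\Phi x_i/2$, projected onto the unit ball. The Voronoi partition of its output has at most $k$ cells. In the original space, its variance is at most $\frac{(1+\alpha')^2}{1-\alpha'}w\,\mathrm{OPT}_S\le(1+\alpha)w\,\mathrm{OPT}_S$, plus $\tilde O(k^{O(\kappa)}\sqrt n/\varepsilon)$.

In the second round, run `Sums` with these cells as keys and output their reference points. The argument of Lemma 3.5(1) bounds the extra cost by $\tilde O(k\sqrt{nd}/\varepsilon)$. □

## 4 A lower bound for one-round protocols

### 4.1 Additional preliminaries

The *approximate degree* of $f:\{\pm1\}^m\to\{0,1\}$ is the least degree of a real polynomial that is within $1/3$ of $f$ at every point.

**Theorem 4.1** (Sherstov [22]). *For every $\zeta>0$ there are $t\in\mathbb N$ and $c>0$ such that, for all large enough $m$, some DNF formula of width at most $t$ on $m$ variables has approximate degree at least $cm^{1-\zeta}$.*

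Fix such a formula $f$, and let $h\le m$ be its approximate degree. By expanding short terms, we may assume that every term has exactly $t$ literals, on distinct variables.

By linear programming duality, there is a function $\psi$ with $\sum_z|\psi(z)|=1$ and $\sum_z\psi(z)f(z)>1/3$ that is orthogonal to all polynomials of degree less than $h$. Doubling its positive and negative parts gives distributions $\psi_1$ and $\psi_0$. They agree on all moments of degree less than $h$, and the numbers $p_b=\mathbb E_{\psi_b}f$ satisfy $p_1-p_0\ge2/3$.

### 4.2 The hard instance

Assume that $m\ge16t$, and put

$$g=\frac{2}{\sqrt{tm}},\qquad\Gamma=1-(t-1)g,\qquad\nu=\Gamma-\frac{g(p_0+p_1)}{2}\in\left[\tfrac12,1\right].$$

Let $q$ be an integer. We use orthonormal vectors $e_0$, $e_*$, and $e_{i,a}$ for $i\in[m]$ and $a\in[q]$. The instance depends on a bit $b$ and on a table $u\in\{\pm1\}^{m\times q}$. It has three kinds of points.

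- **The cloud** is the following distribution $\mu_{u,b}$. Draw $z\sim\psi_b$ and, independently, a uniform $a\in[q]^m$. Output $x=m^{-1/2}\sum_i\sigma_ie_{i,a_i}$, where $\sigma_i=z_iu_{i,a_i}$.
- **The outlier** is the point $10e_*$.
- **The anchors** form a set $F_u$ of exactly $k-1$ points. For each term $\bigwedge_{i\in I}[z_i=\tau_i]$ of $f$ and each $a'\in[q]^I$, it contains the point $t^{-1/2}\sum_{i\in I}\tau_iu_{i,a'_i}e_{i,a'_i}$. There are at most $(2mq)^t$ such points. It also contains $\sqrt\Gamma e_0$ and $11e_*$. The remaining anchors have norm $2$ and lie along new orthogonal directions.

All points lie in the ball of radius $11$, and distinct anchors are at distance at least $1/\sqrt t$.

For an additional center $c$, define

$$H_b(c)=\mathbb E_{x\sim\mu_{u,b}}\operatorname{dist}^2(x,F_u\cup\{c\})+\nu\cdot\operatorname{dist}^2(10e_*,F_u\cup\{c\}).$$

Say that $c$ *indicates $1$* if $\|c\|\ge5$, and that it *indicates $0$* otherwise.

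**Claim 4.2.** *Let $H_b^*=\min\{H_b(0),H_b(10e_*)\}$. Then $H^*_b\le2$. If $c$ does not indicate $b$, then $H_b(c)\ge H_b^*+g/3-10/\sqrt q$.*

*Proof.* The inner product of a cloud point with the anchor of a term is $\frac g2\sum_{i\in I:\,a_i=a'_i}z_i\tau_i$. The sum equals $t$ if $z$ satisfies the term and $a'$ agrees with $a$. Otherwise it is at most $t-1$. The anchor $\sqrt\Gamma e_0$ is at squared distance $1+\Gamma=2-(t-1)g$. Hence

$$\operatorname{dist}^2(x,F_u)=1+\Gamma-gf(z)\in[1,2].$$

It follows that $H_b(0)=1+\nu$ and $H_b(10e_*)=1+\Gamma-gp_b$. By the choice of $\nu$, the first value is smaller by at least $g/3$ when $b=0$, and the second is smaller by at least $g/3$ when $b=1$.

If $\|c\|\ge5$, then $c$ serves no cloud point, so $H_b(c)\ge H_b(10e_*)$.

If $\|c\|<5$, then $c$ does not serve the outlier, and a cloud point costs at least $1-2|\langle x,c\rangle|$. By Cauchy–Schwarz,

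$$\mathbb E\langle x,c\rangle^2\le\mathbb E\sum_i\langle e_{i,a_i},c\rangle^2\le\|c\|^2/q.$$

So $H_b(c)\ge H_b(0)-10/\sqrt q$. □

The next claim is the pattern matrix computation of [21], in the form that we need.

**Claim 4.3.** *For every function $\phi$ with values in $[-1,1]$ and a uniformly random table $u$,*

$$\mathbb E_u\left(\mathbb E_{\mu_{u,1}}\phi-\mathbb E_{\mu_{u,0}}\phi\right)^2\le4q^{-h}.$$

*Proof.* Identify a cloud point with the pair $(a,\sigma)$, and expand $\phi(a,\sigma)=\sum_{I\subseteq[m]}\phi_I(a)\prod_{i\in I}\sigma_i$. By Parseval's identity, $\sum_I\phi_I(a)^2\le1$.

Let $\bar\phi_I(a_I)$ be the average of $\phi_I(a)$ over the coordinates of $a$ outside $I$. Let $\delta_I$ be the difference between the expectations of $\prod_{i\in I}z_i$ under $\psi_1$ and $\psi_0$. Then $|\delta_I|\le2$, and $\delta_I=0$ for $|I|<h$. The difference in the claim equals

$$\sum_{|I|\ge h}\ \sum_{a_I\in[q]^I}\delta_I\,q^{-|I|}\,\bar\phi_I(a_I)\prod_{i\in I}u_{i,a_i}.$$

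The monomials in $u$ are distinct, and hence orthonormal. So the second moment is $\sum_{|I|\ge h}\delta_I^2q^{-|I|}\,\mathbb E\bar\phi_I(a_I)^2\le4q^{-h}$. □

**Theorem 4.4.** *For every $\zeta\in(0,1)$ there is a constant $B$ such that the following holds. Let $\alpha\le1/B$, $k\ge\alpha^{-B}$, $d=2k$, and $n\ge k^{B/\alpha^2}/\varepsilon^2$. If a one-round $\varepsilon$-LDP protocol returns a $(1+\alpha,\eta)$-approximation with probability at least $2/3$ on every input, then*

$$\eta\ge k^{\alpha^{-2+\zeta}}\cdot\frac{\sqrt{nd}}{\varepsilon}.$$

*Proof.* Take $t$ from Theorem 4.1 with parameter $\zeta/4$, and let $m=\lfloor1/(144t\alpha^2)\rfloor$. Then $g\ge24\alpha$ and $h=\Omega_\zeta(\alpha^{-2+\zeta/2})$. Let $\xi=c_0g$ for a small absolute constant $c_0$, and set

$$q=\lfloor k^{1/(2t)}\rfloor,\qquad p=\frac{q^{h/2}}{50\,\varepsilon\sqrt n},\qquad N=pn.$$

For large enough $B$, we have $(2mq)^t\le k-3$, the instance fits in $2k$ dimensions, and

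$$q\ge\xi^{-2},\qquad p\le\frac{\xi^2}{8k},\qquad N\ge\frac{10^4(2q)^m}{\xi^2}.$$

Draw $b$ and $u$ uniformly. Each user independently receives a cloud point with probability $p$, the outlier with probability $\nu p$, and a uniformly random anchor otherwise. We run the protocol on these points scaled by $1/11$, and we measure costs before scaling.

*The messages hide $b$, even given $u$.* Fix the public randomness and a user. Write the density of her message $y$ on input $x$, relative to its law on input $0$, as $1+\phi_y(x)$. This density is at least $1/e$, and $|\phi_y|\le2\varepsilon$. Only the cloud depends on $b$. So the KL divergence between her message distributions for $b=1$ and $b=0$ is at most their $\chi^2$ divergence, which is at most

$$e\,p^2\,\mathbb E_y\left(\mathbb E_{\mu_{u,1}}\phi_y-\mathbb E_{\mu_{u,0}}\phi_y\right)^2.$$

Here $y$ follows the law of her message on input $0$.

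The messages are independent given $u$, $b$ and the public randomness. By Claim 4.3, the total divergence, averaged over $u$, is at most $16e\cdot np^2\varepsilon^2q^{-h}<0.018$. By Pinsker's inequality, an observer who sees $u$ and the transcript guesses $b$ with probability at most $0.55$.

*An accurate output reveals $b$.* Suppose that $121\eta\le gN/8$. Let $n_x$ be the number of users holding the point $x$.

> **Event $E'$:** Every anchor is held by at least $n/(2k)$ users, and $\sum_{x\notin F_u}|n_x-\mathbb En_x|\le\xi N$.

There are at most $2(2q)^m$ possible non-anchor points, with total expected count at most $2N$. So the sum has expectation at most $\sum_{x\notin F_u}\sqrt{\mathbb En_x}\le2\sqrt{N(2q)^m}\le\xi N/50$. By Markov's inequality and a Chernoff bound, $\Pr[E']\ge0.95$.

Assume that $E'$ occurs and that the protocol succeeds, with output $C$. Every non-anchor point is at squared distance at most $2$ from $F_u$. Hence $\operatorname{cost}_S(F_u\cup\{c\})$ is within $2\xi N$ of $NH_b(c)$ for every $c$. In particular, $\mathrm{OPT}_S\le(H_b^*+2\xi)N\le3N$. Since $3\alpha\le g/8$,

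$$\operatorname{cost}_S(C)\le\left(H_b^*+2\xi+\frac g4\right)N\le4N.\tag{10}$$

Each anchor is held by at least $4N/\xi^2$ users, so it has a center of $C$ within distance $\xi$. These $k-1$ centers are distinct, because $2\xi<1/\sqrt t$. Let $c$ be the remaining center. Moving the other centers onto their anchors increases the cost of a non-anchor point by $O(\xi)$. Thus $\operatorname{cost}_S(C)\ge(H_b(c)-O(\xi))N$.

For small enough $c_0$, inequality (10) and Claim 4.2 force $c$ to indicate $b$. An observer who knows $u$ can find $c$ from $C$. She therefore guesses $b$ with probability at least $2/3-0.05>0.55$, a contradiction.

We conclude that $\eta>gN/968=\Omega(\alpha q^{h/2}\sqrt n/\varepsilon)$. Since $q\ge k^{1/(4t)}$ and $h=\Omega_\zeta(\alpha^{-2+\zeta/2})$, the theorem follows for large enough $B$. □

## 5 A lower bound for any number of rounds

The instance of Section 4 is easy with interaction, because the server can learn the anchors first. We now show that an exponential dependence on $1/\sqrt\alpha$ remains even with unlimited interaction.

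**Theorem 5.1.** *Let $\alpha$ be small enough, and let $k=2$, $d=\lfloor1/(8\sqrt\alpha)\rfloor$, and $n=\lfloor e^{d/40}\rfloor$. If a $1$-LDP protocol returns a $(1+\alpha,\eta)$-approximation with probability at least $2/3$ on every input, then $\eta>\alpha n=2^{\Omega(1/\sqrt\alpha)}\sqrt{nd}$.*

*Proof.* All asymptotics are as $d\to\infty$. Choose a set $W$ of $\lceil e^{d/20}\rceil$ unit vectors with pairwise inner products in $[-\frac12,\frac12]$. Random unit vectors have this property with high probability.

Let $\mu_0$ be the standard Gaussian measure on $\mathbb R^d$. For $v\in W$, define

$$h_v(x)=\cos(\sqrt d\langle v,x\rangle)-e^{-d/2},\qquad d\mu_v=\left(1-\tfrac14h_v\right)d\mu_0.$$

Since $\mathbb E_{\mu_0}h_v=0$ and $|h_v|\le2$, each $\mu_v$ is a symmetric probability measure.

Each user draws an independent point $x$ from $\mu_v$. She gives the protocol $x/(2\sqrt d)$ if this lies in $\mathcal B$, and $0$ otherwise. A point is truncated with probability $O(e^{-d/2})$, so with probability $1-o(1)$ no point is truncated.

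*An accurate output reveals $v$.* We may project the output onto $\mathcal B$. After undoing the scaling, write the two centers as $c\pm\rho a$, where $\|a\|=1$ and $0\le\rho\le2\sqrt d$. Put $\tau=\langle c,a\rangle$ and $D=\mathbb E_{\mu_v}\|x\|^2$. The expected cost of a point is

$$D+\|c\|^2+\rho^2-2\rho\,\mathbb E_{\mu_v}|\langle x,a\rangle-\tau|.\tag{11}$$

Let $Z\sim\mathcal N(0,1)$. Integration by parts on $[0,\infty)$ gives $\mathbb E[|Z|\cos(\sqrt dZ)]=-\sqrt{2/\pi}/d+O(d^{-3/2})$. Hence

$$\mathbb E_{\mu_v}|\langle x,v\rangle|=\sqrt{\tfrac2\pi}\left(1+\tfrac1{4d}\right)+O(d^{-3/2}).$$

With $c=0$, $a=v$, and $\rho$ equal to this expectation, (11) is at most $D-\frac2\pi-\frac1{4d}$.

Now suppose that $|\langle a,v\rangle|\le\sqrt3/2$. Integrating out the component of $x$ orthogonal to $a$ shows that $|\mathbb E_{\mu_0}[h_v\mid\langle x,a\rangle]|\le2e^{-d/8}$. Since $h_v$ has mean zero and $\big||Z-\tau|-|\tau|\big|\le|Z|$, we get

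$$\mathbb E_{\mu_v}|\langle x,a\rangle-\tau|\le\mathbb E|Z-\tau|+e^{-d/8}.$$

The quantity $1+\tau^2+\rho^2-2\rho\,\mathbb E|Z-\tau|$ is the cost of the centers $\tau\pm\rho$ for $\mathcal N(0,1)$. It is at least $1-2/\pi$, the distortion of the optimal two-level Gaussian quantizer [19]. So in this case (11) is at least $D-\frac2\pi-o(1/d)$.

Apply Hoeffding's inequality to the costs of untruncated points, which are at most $16d$, over a net of $e^{O(d\log d)}$ pairs of centers. With probability $1-o(1)$, the average cost on the sample is within $o(1/d)$ of (11), simultaneously for all centers of norm at most $2\sqrt d$.

Suppose that $\eta\le\alpha n$. As $\mathrm{OPT}_S\le n$, a successful output has excess cost at most $2\alpha\cdot4d\le1/(8d)$ per point before scaling. It must therefore satisfy $|\langle a,v\rangle|>\sqrt3/2$. At most one element of $W$ has this property. So the transcript identifies $v$ with probability at least $2/3-o(1)$.

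*The transcript hides $v$.* Let $\mathbb P_v$ and $\mathbb P_0$ be the laws of the transcript $\Pi$ under $\mu_v$ and $\mu_0$. Up to a factor that does not depend on the data, the likelihood of $\Pi$ is $\prod_i\Lambda_i(\Pi,x_i)$, where $\Lambda_i$ is the likelihood of the messages of user $i$. Let

$$r_i(x)=\frac{\Lambda_i(\Pi,x)}{\mathbb E_{\mu_0}\Lambda_i(\Pi,\cdot)},\qquad\xi_{i,v}=-\tfrac14\,\mathbb E_{\mu_0}[r_ih_v].$$

Then $d\mathbb P_v/d\mathbb P_0=\prod_i(1+\xi_{i,v})$ and $|\xi_{i,v}|\le\frac12$. By privacy, $r_i\le e$.

Under $\mathbb P_0$, the function $r_i$ is the posterior density of $x_i$ with respect to $\mu_0$, so $\mathbb E_{\mathbb P_0}\xi_{i,v}=0$. Using $-\ln(1+\xi)\le-\xi+\xi^2$ for $\xi\ge-\frac12$, we obtain

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_v)\le\sum_i\mathbb E_{\mathbb P_0}\xi_{i,v}^2.$$

The Gram matrix of the functions $h_v$ in $L^2(\mu_0)$ has entries

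$$\tfrac12\left(e^{-d\|v-v'\|^2/2}+e^{-d\|v+v'\|^2/2}\right)-e^{-d}.$$

These are at most $1$ on the diagonal and at most $e^{-d/2}$ in absolute value elsewhere. Its operator norm is thus at most $2$, and so $\sum_v\xi_{i,v}^2\le\frac18\mathbb E_{\mu_0}r_i^2\le e/8<1$ for every transcript.

The average divergence over $v\in W$ is therefore at most $n/|W|=o(1)$. By Pinsker's inequality, a uniformly random $v$ is identified with probability at most $1/|W|+o(1)$. This contradicts the assumption that $\eta\le\alpha n$. □

## A Algorithm `Sums`

This construction follows [2]. Duchi et al. [7] give, for $\varepsilon\le1$, an efficient $\varepsilon$-LDP randomizer $\mathcal R$ on the unit ball of $\mathbb R^{d+1}$ with $\mathbb E\mathcal R(v)=v$ and $\|\mathcal R(v)\|=O(\sqrt d/\varepsilon)$.

User $i$ draws a hash function $h_i:Y\to\{\pm1\}$ whose values are uniform and pairwise independent. She sends $h_i$ together with

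$$z_i=\mathcal R\left(h_i(y_i)\cdot(x_i,1)/\sqrt2\right).$$

This is $\varepsilon$-LDP because $h_i$ is independent of her data. For a key $y$, the server returns $\sqrt2\sum_ih_i(y)z_i$.

By pairwise independence, this estimate has expectation $\sum_{i:y_i=y}(x_i,1)$. Its terms are independent and have norm $O(\sqrt d/\varepsilon)$, so the expected norm of its error is $O(\sqrt{nd}/\varepsilon)$. McDiarmid's inequality and a union bound over $Y$ give Theorem 2.1. □
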